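# Benefit of non-convex training in deep learning: a polynomial-time excess risk bound and superiority to semidefinite regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparisons between the convergence rates of deep and shallow learning usually represent the shallow side by linear estimators. They cannot show that non-convex training is needed, because convex methods such as the Lasso also beat linear estimators. We prove a separation from convex regularization itself.

For a fixed class of three-layer teachers in any fixed dimension $d\ge2$, noisy gradient descent attains excess risk $\tilde O(n^{-2/3})$ in $n^2$ steps under every input distribution. On the same class, the best rate of least squares with a regularizer expressible by a semidefinite program of size $\exp(n^{o(1)})$ is $n^{-2/(2+d)+o(1)}$, the rate of a histogram. The regularizer may be designed for the class and tuned by an oracle. The bound covers the Lasso over any dictionary of that size, multiple kernel learning, nuclear norms, sum-of-squares relaxations, and infinitely wide two-layer networks. It holds for the in-sample error under uniform inputs and for the excess risk under one fixed input distribution, and it needs no hardness assumption. For smoother teachers in higher dimension, the two exponents approach $1$ and $0$. The proof extends the convex hull argument for linear estimators to certain signed combinations.

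## 1 Introduction

A theory of the advantage of deep learning needs a training algorithm that provably succeeds and a broad class of competitors that provably fail. Suzuki & Akiyama (2021) supplied both for a fixed teacher class in fixed dimension. They showed that noisy gradient descent (NGD) with ridge regularization converges at a faster rate than every linear estimator, although the number of iterations may be exponential in the sample size. They attributed the gap to the non-convexity of the model and argued that sparsity is not its essential cause. Akiyama & Suzuki (2023) later obtained a polynomial-time comparison with linear estimators for ReLU teachers. Linear estimators are also the competitors in Suzuki (2019), Imaizumi & Fukumizu (2019) and Hayakawa & Suzuki (2020).

A lower bound for linear estimators leaves open whether the *training* has to be non-convex. Wavelet soft thresholding solves a convex problem and beats all linear estimators on spatially inhomogeneous Besov classes (Donoho & Johnstone, 1998). Wide two-layer ReLU networks with weight decay also beat them (Parhi & Nowak, 2023), and their training problem is convex in function space. Such examples suggest that whatever gradient descent learns might also be learned by least squares with a well-chosen tractable convex regularizer.

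We show that this fails for semidefinite regularizers, which include the convex regularizers in common use. Our contributions are as follows.

- **A lower bound for semidefinite regularization.** On a fixed class of three-layer teachers, every regularized least squares estimator with a semidefinite description of size at most $\exp(n^c)$ suffers from the curse of dimensionality. For Lipschitz teachers the exponent is sharp and equals that of linear estimators.
- **A polynomial-time upper bound.** On the same class, $n^2$ steps of NGD attain the minimax rate up to logarithmic factors, from any initialization. The rate does not depend on the dimension, and no sparsity-inducing penalty is used.
- **A signed hull argument.** A small spectrahedron that contains a family of points also contains many signed combinations of them. For our teachers these combinations correlate with the noise, so least squares prefers them to the true function.

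**Other related work.** For compositional targets, Schmidt-Hieber (2020) proved that wavelet series estimators are suboptimal, and Giordano et al. (2022) proved this for Gaussian process priors. Elbrächter & Petersen (2026) separated the approximation rates of networks from those of dictionaries satisfying a Riesz-type condition. Depth separations in learning were obtained by Parkinson et al. (2024) and Ren et al. (2026), with growing input dimension and specific network families as competitors. Zhang et al. (2017) proved lower bounds for coordinate-separable penalties in sparse regression. Celentano & Montanari (2022) treated convex penalties in proportional asymptotics. Chandrasekaran & Jordan (2013) studied how the risk changes when a convex constraint is relaxed. To our knowledge, no published result separates the rate of a gradient-trained network from that of all polynomial-size semidefinite regularizers.

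Our lower bound borrows from the theory of extended formulations. The signed weights are those of pseudo-calibration (Barak et al., 2019), which Brown-Cohen & Raghavendra (2020) applied to linear programs. The underlying parity obstruction goes back to Grigoriev (2001). Fawzi (2021) used hypercontractivity to bound the Gaussian width of polyhedral relaxations. Controlling the degree of a matrix square root by entropy is an idea of Lee et al. (2015). We add an exact splitting that can be iterated and makes the approximation error exponentially small (Lemma 1).

Our teachers are additive models with an unknown link, whose statistical rates were studied by Horowitz & Mammen (2007). The upper bound uses monotonicity of the link in the spirit of the Isotron (Kalai & Sastry, 2009; Kakade et al., 2011).

## 2 Problem setting and model

We observe

$$y_i=f^\circ(x_i)+\epsilon_i\qquad(i=1,\dots,n),$$

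where the $x_i$ are i.i.d. from a distribution $P_X$ on $[0,1]^d$, and the $\epsilon_i$ are i.i.d. $N(0,1)$ and independent of the inputs. Write $Y=(y_i)_{i=1}^n$ and $\widehat{\mathcal L}(f)=\frac1n\sum_i(y_i-f(x_i))^2$.

The *excess risk* of an estimator $\hat f$ is $\|\hat f-f^\circ\|_{L_2(P_X)}^2$. Its *in-sample error* is $\|\hat f-f^\circ\|_n^2$, where $\|g\|_n^2=\frac1n\sum_ig(x_i)^2$. A bold letter $\mathbf f$ denotes the vector $(f(x_i))_{i=1}^n$. A norm without a subscript is the Euclidean or Frobenius norm.

Besides the uniform distribution, we use one fixed distribution $P^\star$. Let $I_j=(\frac1{j+1},\frac1j)$, with length $|I_j|$. To sample from $P^\star$, choose $j\ge1$ with probability $|I_j|$, and then choose a uniform point of the grid

$$\Big\{\tfrac1{j+1}+i\,2^{-j-3}|I_j|\ :\ i=1,\dots,2^{j+3}-1\Big\}^d\subset I_j^d .$$

### 2.1 Model of true functions

For $m\ge1$ put

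$$a_m=(1,m,\dots,m^{d-1}),\qquad \pi_m(x)=\langle a_m,x\rangle/\|a_m\|_1\in[0,1].$$

Any $d$ of these directions are linearly independent. For an integer $s\ge1$, let $\mathcal F_s$ be the set of functions

$$f^\circ(x)=G\Big(\sum_{m=1}^\infty2^{-m}h_m(\pi_m(x))\Big),$$

where $G,h_m:\mathbb R\to\mathbb R$ have Lipschitz derivatives of order $s-1$ and satisfy, almost everywhere,

$$|h_m^{(i)}|\le1\ \ (0\le i\le s),\qquad |G(0)|\le1,\qquad \tfrac12\le G'\le2,\qquad |G^{(i)}|\le1\ \ (2\le i\le s).$$

A teacher is thus a two-layer network with fixed directions, followed by an increasing activation. Both $G$ and the $h_m$ are unknown. The class does not change with $n$.

## 3 Estimators

**Convex estimators.** A *semidefinite model of size $R$* consists of three affine maps of a finite-dimensional parameter $\theta$: a fitted vector $\mathbf f_\theta\in\mathbb R^n$, a penalty $\Omega(\theta)\in\mathbb R$, and a symmetric $R\times R$ matrix $B(\theta)$. Its *regularization path* is the set of vectors $\mathbf f_{\hat\theta}$ such that

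$$\hat\theta\in\arg\min\big\{\|Y-\mathbf f_\theta\|^2:\ B(\theta)\succeq0,\ \Omega(\theta)\le t\big\}\quad\text{for some }t\in\mathbb R.\tag{1}$$

Auxiliary coordinates of $\theta$ allow any penalty whose epigraph is a projection of a spectrahedron. Taking $t=\Omega(\hat\theta)$ shows that the path contains the penalized solutions for all regularization strengths, as well as the minimum-penalty interpolants.

**Definition 1.** An estimator $\hat f$ is a *convex estimator of complexity $L$* if, for every $x_1,\dots,x_n$, there is a list of at most $e^L$ semidefinite models of size at most $e^L$ with the following property. Whenever $\|Y\|\le n$, the vector $\hat{\mathbf f}$ has norm at most $n^2$ and lies within distance $1$ of the regularization path of a model in the list.

The list may depend on $\mathcal F_s$, $P_X$ and the inputs. The model, the level $t$ and the minimizer may be selected in any way. For exact solutions and $n\ge2$, the norm condition holds whenever the zero function has minimal penalty.

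Standard semidefinite representations (Ben-Tal & Nemirovski, 2001) give the following examples.

- Kernel ridge regression with any kernel has complexity $O(\log n)$.
- The Lasso and group Lasso over $J$ arbitrary features, multiple kernel learning with $J$ kernels, total variation on a graph with $J$ edges, and nuclear norm regularization of $J\times J$ matrices have complexity $O(\log(nJ))$.
- A degree-$k$ sum-of-squares relaxation with polynomially many variables and constraints has complexity $O(k\log n)$.

Infinitely wide networks are also included.

**Proposition 1.** *Fix $C>0$. Let $\psi_\omega:[0,1]^d\to[-1,1]$ be neurons that are $n^C$-Lipschitz in $\omega\in\mathbb R^k$, where $k\le n$, and let $f_\mu=\int\psi_\omega\,d\mu(\omega)$. For any data-dependent $\lambda\in[n^{-C},n^C]$, a minimizer of $\widehat{\mathcal L}(f_\mu)+\lambda\Omega(\mu)$ is a convex estimator of complexity $O(k\log n)$ in each of these cases:*

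1. *$\mu$ is a signed measure on a compact subset of $[-n^C,n^C]^k$, and $\Omega$ is the total variation norm;*
2. *$\mu$ is a probability measure, and $\Omega$ is its relative entropy with respect to the standard Gaussian.*

The proof is in Appendix C. The first case is the convex neural network, which describes wide two-layer ReLU networks with weight decay (Bach, 2017; Parhi & Nowak, 2023). The second is the mean-field equilibrium of NGD on a two-layer network (Mei et al., 2018).

We also consider *linear estimators*, which have the form $\hat f(x)=\sum_iy_i\varphi_i(x_1,\dots,x_n,x)$.

**Noisy gradient descent with regularization.** Let $\sigma$ be the distribution function of a sum of $s+1$ independent uniform variables on $[0,1]$. Its derivative is a cardinal B-spline. Thus $\sigma'$ is Lipschitz, is positive exactly on $(0,s+1)$, and satisfies $\sum_{j\in\mathbb Z}\sigma'(t-j)=1$. Set

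$$K=\big\lceil(n/\log^2n)^{1/(2s+1)}\big\rceil,\qquad M=K^s,\qquad \varphi_v(t)=\frac1K\sum_{|j|\le25K}v_j\,[\sigma(Kt-j)-\sigma(-j)].$$

The student is the three-layer network

$$f_W(x)=-24+\frac1M\sum_{j=-24M}^{24M-1}\sigma\Big(\frac M4\big(h_W(x)-b_{W,j}\big)\Big),\tag{2}$$

$$h_W(x)=w_0+\sum_{m=1}^{\lceil\log_2n\rceil}2^{-m}\varphi_{w_m}(\pi_m(x)),\qquad b_{W,j}=\bar v+\varphi_v(j/M).$$

The parameter $W=(w_0,(w_m)_m,\bar v,v)$ determines the shared incoming weights and the biases of the second hidden layer. The other weights are fixed. We keep $W$ in the box

$$\mathcal W=\{|w_0|\le1,\ \ |w_{m,j}|\le2,\ \ |\bar v|\le2,\ \ \tfrac14\le v_j\le4\}.$$

From any $W_0\in\mathcal W$, NGD iterates

$$W_{k+1}=\operatorname{clip}_{\mathcal W}\Big(W_k-\eta\big(\nabla\widehat{\mathcal L}(f_{W_k})+\lambda W_k\big)+\sqrt{2\eta/\beta}\,\xi_k\Big),\tag{3}$$

where the $\xi_k$ are independent standard Gaussian vectors and clipping acts coordinatewise.

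## 4 Convergence rate of estimators

### 4.1 Minimax lower bound for convex estimators

The lower bound of Suzuki & Akiyama (2021) rests on the fact that a linear estimator has the same worst-case risk on a class and on its convex hull. Regularized least squares does not have this property. We use a substitute that depends on the size of the model.

**Assumption 1.** Let $p\ge1$ and $q\ge1000$ be integers, and put $\ell=3000q^2$ and $\rho=q^{-p-2}$. The functions $\chi_1,\dots,\chi_D$ are monomials of degree at most $p$ in $u\in\{\pm1\}^N$. The products $\chi_S=\prod_{c\in S}\chi_c$ with $|S|\le\ell$ are pairwise distinct functions.

For $\zeta\in\{\pm1\}^D$, write $\zeta_S=\prod_{c\in S}\zeta_c$ and define the signed weights

$$w_\zeta(u)=\sum_{|S|\le\ell}\rho^{|S|}\zeta_S\chi_S(u).$$

We write $\mathrm E_U$ for the uniform average over a set $U$.

**Proposition 2 (signed hull).** *Under Assumption 1, let $U\subset\{\pm1\}^N$ have density at least $e^{-q}$. Let $\Theta=\{\theta:B(\theta)\succeq0\}$ have size at most $e^q$. Let $\theta_u\in\Theta$ for $u\in U$, and put $\bar\theta=\mathrm E_U\theta_u$. Then there is $\theta^0\in\operatorname{conv}\{\theta_u\}$ such that*

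$$\theta^0+\tfrac13\mathrm E_U\big[w_\zeta(u)(\theta_u-\bar\theta)\big]\in\Theta$$

*for all but a fraction $2e^{-q}$ of the vectors $\zeta$.*

We apply this with $\zeta$ equal to the signs of the noise in $D$ orthogonal directions. If a model approximates many teachers, the proposition produces a point that fits the noise too well. This leads to our main result.

**Theorem 1.** *Let $d>s(2s-1)$ and $r^*=2s^2/(2s+d)$. For every $\kappa>0$ there is $c>0$ such that the following holds for all sufficiently large $n$ and every convex estimator $\hat f$ of complexity at most $n^c$.*

*(a) If $P_X$ is uniform, then*
$$\sup_{f^\circ\in\mathcal F_s}\mathrm E\|\hat f-f^\circ\|_n^2\ge n^{-r^*-\kappa}.$$

*(b) If $P_X=P^\star$, then*
$$\sup_{f^\circ\in\mathcal F_s}\mathrm E\|\hat f-f^\circ\|_{L_2(P_X)}^2\ge n^{-r^*-\kappa}.\tag{4}$$

*(c) If $s=1$ and $\hat f$ is always $n^{1/(d(d+2))}$-Lipschitz, then (4) also holds for uniform $P_X$.*

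*Moreover, every linear estimator satisfies (4) under both distributions.*

Proposition 2 and Theorem 1 are proved in Appendix A. Definition 1 places no restriction on $\hat f$ away from the sample. An excess risk bound under an atomless distribution therefore requires an additional condition, such as the one in (c).

### 4.2 Upper bound for deep learning

**Theorem 2.** *Run (3) with $\beta=n$ and $\eta=\lambda=1/n$. Let $\hat f=f_{W_{\hat k}}$, where $\hat k$ is independent and uniform on $\{0,\dots,n^2-1\}$. There is a constant $C$, depending only on $s$, such that for all $n\ge C$, all $d$, all $P_X$ and all $f^\circ\in\mathcal F_s$,*

$$\mathrm E\|\hat f-f^\circ\|_{L_2(P_X)}^2+\mathrm E\|\hat f-f^\circ\|_n^2\le C\Big(\frac{\log^2n}{n}\Big)^{\frac{2s}{2s+1}}.$$

The proof is in Appendix B. The temperature and the ridge parameter have the same order as in Suzuki & Akiyama (2021), but we need no mixing estimate. The biases in (2) parametrize the *inverse* of the link. In these coordinates, moving towards the teacher's parameter moves the output towards $f^\circ(x)$ at every $x$, up to the approximation error.

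The class contains the univariate regression problem $f^\circ=\frac12h_1\circ\pi_1$. For uniform inputs, the rate is therefore minimax optimal up to the logarithm (Stone, 1982).

### 4.3 Comparison between convex estimators and deep learning

The condition $d>s(2s-1)$ is equivalent to $r^*<2s/(2s+1)$. Whenever Theorem 1 applies, NGD is thus better by a power of $n$.

For $s=1$ the comparison is sharp. The teachers are Lipschitz, so a histogram attains $O(n^{-2/(2+d)})$ under any input distribution (Györfi et al., 2002, Chapter 4). A histogram is both a linear and a convex estimator. For every $d\ge2$ we obtain the following worst-case rates, for the excess risk under $P^\star$ and for the in-sample error under uniform inputs.

| Estimator on $\mathcal F_1$ | Rate |
|---|---|
| Best linear estimator | $n^{-2/(2+d)+o(1)}$ |
| Best convex estimator of complexity $n^{o(1)}$ | $n^{-2/(2+d)+o(1)}$ |
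| Three-layer network, $n^2$ steps of NGD | $\tilde O(n^{-2/3})$ |

Taking first $s$ and then $d$ large gives, for any $\kappa>0$, a fixed class on which NGD has rate $O(n^{-1+\kappa})$ while these convex estimators have rate at least $n^{-\kappa}$. We do not claim that $r^*$ is sharp for $s>1$.

The hard teachers explain the difference. Each is the sum of a term linear in some hidden signs and a term made of many parities of those signs. The network learns the linear term, and its last layers compute the parities from it. A small semidefinite model cannot enforce this relation between the two terms, so it also contains parity patterns that follow the noise.

## 5 Conclusion

We gave a fixed regression problem in fixed dimension on which polynomial-time noisy gradient descent is nearly minimax optimal, while semidefinite regularization does not improve the exponent of linear estimators. The benefit of non-convexity identified by Suzuki & Akiyama (2021) therefore persists against convex sparse regularization, multiple kernel learning and the convex limits of two-layer networks.

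The lower bound concerns regularized least squares. It does not cover non-convex penalties or post-processing of a convex fit. The upper bound uses known first-layer directions and an increasing link, and we leave the removal of these two assumptions open.

## Appendix A. Proofs of Proposition 2 and Theorem 1

### A.1 Auxiliary lemmas

For a vector- or matrix-valued function $F(\zeta)=\sum_S\hat F(S)\zeta_S$ on the uniform discrete cube, put

$$\|F\|_a=(\mathrm E\|F(\zeta)\|^a)^{1/a},\qquad T_\rho F=\sum_S\rho^{|S|}\hat F(S)\zeta_S.$$

For $0\le\rho\le1$, the operator $T_\rho$ is an average. It preserves positive semidefiniteness and increases neither degrees nor these norms. We use the hypercontractive inequalities (O'Donnell, 2014, Chapter 9)

$$\|T_\rho F\|_2\le\|F\|_{1+\rho^2},\qquad\|F\|_a\le(a-1)^{\deg(F)/2}\|F\|_2\quad(a\ge2).\tag{5}$$

Their vector-valued forms follow from scalar hypercontractivity, Parseval's identity and the pointwise bound $\|T_\rho F\|\le T_\rho\|F\|$.

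**Lemma 1.** *Let $A(\zeta)\succeq0$ be $R\times R$ matrices with $\operatorname{tr}A(\zeta)\le1$ for all $\zeta$. Let $J\ge\max\{60,\log R\}$ be an integer, and let $0\le\rho\le1/(8J)$. There is a matrix polynomial $P$ of degree at most $20J^2$ such that $P(\zeta)\succeq0$ for every $\zeta$ and*

$$\|T_\rho A-P\|_2\le e^{-J/4}.$$

*Proof.* Call $\mu=\mathrm E\operatorname{tr}A$ the mass of $A$. In Steps 1–3, suppose that $\mu\ge e^{-J}$.

*Step 1: a square root of small average degree.* Let $A_t=T_{e^{-t}}A$. For $t>0$, all values of $A_t$ have the same range, on which we take logarithms. The eigenvalues lie in $[0,1]$, so Jensen's inequality gives

$$-2J\mu\le-\mu\log(R/\mu)\le\mathrm E\operatorname{tr}(A_t\log A_t)\le0.$$

For positive definite $X$ and $X'$,

$$\operatorname{tr}[(X-X')(\log X-\log X')]\ge4\|X^{1/2}-X'^{1/2}\|^2.$$

Indeed, expanding in the two eigenbases reduces this to the scalar inequality $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$. Let $A_t^{(i)}$ denote $A_t$ with the $i$-th sign flipped. Then

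$$-\frac d{dt}\mathrm E\operatorname{tr}(A_t\log A_t)=\frac14\sum_i\mathrm E\operatorname{tr}\big[(A_t-A_t^{(i)})(\log A_t-\log A_t^{(i)})\big]\ge4\sum_S|S|\,\big\|\widehat{A_t^{1/2}}(S)\big\|^2.$$

By the mean value theorem, there is $t\in(0,1/J)$ such that $\alpha=A_t^{1/2}$ satisfies

$$\sum_S\|\hat\alpha(S)\|^2=\mu,\qquad\sum_S|S|\,\|\hat\alpha(S)\|^2\le J^2\mu/2.\tag{6}$$

*Step 2: an exact splitting.* Put $\tau=e^{-1/J}$, so that $1/J\le1-\tau^2\le2/J$. Define

$$\alpha_S(\zeta)=(1-\tau^2)^{|S|/2}\sum_{S'\supset S}\tau^{|S'\setminus S|}\hat\alpha(S')\zeta_{S'\setminus S}.$$

Given $\zeta$, a $\tau$-correlated sign vector has coordinates $\tau\zeta_i+\sqrt{1-\tau^2}\,g_i$, where the $g_i$ are independent with mean $0$ and variance $1$. The value of $\alpha$ at that vector is $\sum_S\alpha_S(\zeta)\prod_{i\in S}g_i$. Consequently,

$$T_\tau A_t=\sum_S\alpha_S^\top\alpha_S=\Gamma^\top\Gamma+A',$$

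where $\Gamma$ stacks the matrices $\alpha_S$ with $|S|\le3J$, and $A'=\sum_{|S|>3J}\alpha_S^\top\alpha_S$. In particular, $A'\succeq0$ and $\operatorname{tr}A'\le1$ pointwise.

The weight $\|\hat\alpha(S')\|^2$ is divided among the subsets $S\subset S'$ so that $|S|$ has the binomial law with parameters $|S'|$ and $1-\tau^2$. By Markov's inequality and (6), the mass of $A'$ is at most

$$\frac{(2/J)(J^2\mu/2)}{3J}=\frac\mu3.$$

*Step 3: truncation.* Let $\Gamma_0$ be the part of $\Gamma$ of degree at most $10J^2$. A discarded term has $|S'|>10J^2$ and $|S|\le3J$. For such $S'$, the binomial probability of $|S|\le3J$ is at most

$$2^{3J}\,\mathrm E\,2^{-|S|}\le2^{3J}e^{-5J}\le e^{-2J}.$$

Hence $\|\Gamma-\Gamma_0\|_2^2\le\mu e^{-2J}$. Also $\|\Gamma_0\|_2^2\le\|\Gamma\|_2^2\le\mu$. By Cauchy–Schwarz and (5),

$$\|\Gamma^\top\Gamma-\Gamma_0^\top\Gamma_0\|_1\le2\mu e^{-J},\qquad\|\Gamma_0^\top\Gamma_0\|_2\le\|\Gamma_0\|_4^2\le3^{10J^2}\mu.$$

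After smoothing for a further time $1/J-t$, we obtain

$$T_{e^{-2/J}}A=P_1+H_1+A''.$$

Here $P_1\succeq0$ has degree at most $20J^2$ and $\|P_1\|_2\le3^{10J^2}\mu$, while $\|H_1\|_1\le2\mu e^{-J}$. The remainder $A''$ satisfies the hypotheses on $A$ and has mass at most $\mu/3$.

*Step 4: iteration.* Apply this decomposition for $J$ rounds, each time to the current remainder. In each round, apply $T_{e^{-2/J}}$ to the terms already extracted. Once the remainder has mass below $e^{-J}$, only smooth it. The masses that are split sum to at most $3/2$, and the last remainder has mass at most $e^{-J}$. We get $T_{e^{-2}}A=P'+H$, where $P'\succeq0$ has degree at most $20J^2$ and

$$\|H\|_1\le4e^{-J},\qquad\|H\|_2\le1+\|P'\|_2\le e^{12J^2}.$$

With $a=J^{-2}$, Hölder's inequality gives

$$\mathrm E\|H\|^{1+a}\le\|H\|_1^{1-a}\|H\|_2^{2a}\le e^{26-J}.$$

Thus $\|H\|_{1+a}\le e^{-J/4}$. Since $e^2\rho\le1/J$, the first inequality in (5) shows that $P=T_{e^2\rho}P'$ has the required properties. ∎

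**Lemma 2.** *Under Assumption 1, let $U$ have density at least $e^{-q}$, and let $(g_u)_{u\in U}$ be vectors of norm at most $1$.*

*(a) For $1\le j\le\ell$, we have $\sum_{|S|=j}\|\mathrm E_U[\chi_S(u)g_u]\|^2\le e^2q^{pj}$.*

*(b) Fix $j_0\in\{1,2\}$. With probability at least $1-e^{-q}$ over uniform $\zeta$, the part of $\mathrm E_U[w_\zeta(u)g_u]$ of degree at least $j_0$ in $\zeta$ has norm at most $15q^{-j_0(p+3)/2}$.*

*Proof.* Put $\tilde g=g\mathbf 1_U/\Pr(U)$. The vectors in (a) are distinct Fourier coefficients of $\tilde g$, each of degree at most $pj$. By (5), their squared norms sum to at most

$$q^{pj}\|T_{q^{-1/2}}\tilde g\|_2^2\le q^{pj}\|\tilde g\|_{1+1/q}^2\le q^{pj}\Pr(U)^{-2/(q+1)}\le e^2q^{pj}.$$

By (5) again, the degree-$j$ part in (b) has $q$-norm at most $\rho^jq^{j/2}eq^{pj/2}=eq^{-j(p+3)/2}$. Sum over $j\ge j_0$ and apply Markov's inequality to the $q$-th moment. The claim follows because $2e^2<15$. ∎

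### A.2 Proof of Proposition 2

Write $B_u=B(\theta_u)$, and restrict all matrices to the sum of the ranges of the $B_u$. If this space is zero, the claim is immediate.

Otherwise, we use the normalization of Kiefer & Wolfowitz (1960). Let $\theta^\star$ maximize $\det B(\theta)$ over $\operatorname{conv}\{\theta_u\}$. After a congruence we may assume $B(\theta^\star)=I$. First-order optimality gives $\operatorname{tr}(B_u-I)\le0$, so $\|B_u\|\le\operatorname{tr}B_u\le e^q$.

Put $\mathcal M(\zeta)=\mathrm E_U[w_\zeta(u)B_u]$. Call $\zeta$ bad if $\mathcal M(\zeta)$ has an eigenvalue below $-1$. For bad $\zeta$, let $A(\zeta)$ be the projection onto one corresponding eigenvector. For other $\zeta$, let $A(\zeta)=0$.

Apply Lemma 1 with $J=12q$, which is allowed because $\rho\le1/(96q)$. It gives $P\succeq0$ of degree at most $\ell$. Let $F$ be the part of $T_\rho A$ of degree at most $\ell$. Then $\|F-P\|_2\le e^{-3q}$.

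Write $\chi(u)=(\chi_c(u))_{c=1}^D$. The $\chi_S$ with $|S|\le\ell$ are orthonormal, so $u\mapsto(F-P)(\chi(u))$ has the same $2$-norm as $F-P$. Since $\operatorname{tr}[P(\chi(u))B_u]\ge0$,

$$\Pr(\text{bad})\le-\mathrm E_\zeta\operatorname{tr}[A\mathcal M]=-\mathrm E_U\operatorname{tr}[F(\chi(u))B_u]\le e^q\,\mathrm E_U\|(F-P)(\chi(u))\|\le e^{2q}e^{-3q}=e^{-q}.$$

By Lemma 2(b) with $g_u=1$, we have $Z(\zeta):=\mathrm E_Uw_\zeta(u)\le2$ with probability at least $1-e^{-q}$.

Take $\theta^0=\frac13\theta^\star+\frac23\bar\theta$. At the point in the statement, the affine map $B$ takes the value

$$\tfrac13\big[I+\mathcal M(\zeta)+(2-Z(\zeta))B(\bar\theta)\big].$$

This is positive semidefinite outside the two exceptional events. ∎

### A.3 A lower bound for one regularization path

We write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

**Proposition 3.** *Under Assumption 1, let $V\subset\mathbb R^n$ be a subspace containing orthonormal vectors $e_1,\dots,e_D$. Let $\gamma>0$. Let $(\mathbf f_u)_{u\in\{\pm1\}^N}$ be vectors such that $\Pi_{V^\perp}\mathbf f_u$ does not depend on $u$ and*

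$$\|\mathbf f_u\|\le n,\qquad\|\Pi_V\mathbf f_u\|\le\sqrt D,\qquad\langle\mathbf f_u,e_c\rangle=\gamma\chi_c(u).$$

*Suppose that*

$$\Delta:=\gamma\sqrt D\,q^{-p-3}\ge1,\qquad D\ge4(N+q+1)q^{2p+6}.\tag{7}$$

*Let $Y=\mathbf f_u+\epsilon$, with $u$ uniform and $\epsilon\sim N(0,I_n)$ independent. Let $\mathcal E$ be the event*

$$\|\epsilon\|\le n,\qquad\sum_c|\langle\epsilon,e_c\rangle|\ge D/2,\qquad\sum_c\langle\epsilon,e_c\rangle^2\le2D.$$

*Fix a semidefinite model of size at most $e^q-n-2$. The probability that $\mathcal E$ occurs and the path contains a point $\hat{\mathbf f}$ with $\|\hat{\mathbf f}\|\le2n^2$ and $\|\Pi_V(\hat{\mathbf f}-\mathbf f_u)\|\le\Delta$ is at most $400n^4e^{-q}$.*

*Proof.* The hypotheses imply $\gamma\le1$ and $\Delta\le\gamma\sqrt D\le\sqrt D$. Identify $V_1=\operatorname{span}(e_c)$ with $\mathbb R^D$. Write $\epsilon=z+\epsilon'$ with $z\in V_1$ and $\epsilon'\perp V_1$.

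Condition on $\epsilon'$ and on all $|z_c|$, with values for which $\mathcal E$ holds. The remaining randomness is the uniform pair $(u,\zeta)$, where $\zeta_c=\operatorname{sign}z_c$. Call a pair successful if the path contains a point as in the statement. Suppose that the successful pairs have probability greater than $400n^4e^{-q}$. For each of them, fix such a solution of (1) and its level $t$.

*Step 1: reduction to one spectrahedron.* The convex function

$$Q(\mathbf f)=\|\Pi_{V^\perp}(Y-\mathbf f)\|^2-2\langle\Pi_V\epsilon',\mathbf f\rangle$$

does not depend on $(u,\zeta)$. Up to a term independent of $\mathbf f$,

$$\|Y-\mathbf f\|^2=Q(\mathbf f)+\|z-\Pi_V(\mathbf f-\mathbf f_u)\|^2.\tag{8}$$

For successful pairs, $\lfloor Q(\hat{\mathbf f})\rfloor$ takes at most $25n^4$ values. Hence one value $Q_0$ occurs on a set of probability greater than $16e^{-q}$. Let $t_0$ be a median of $t$ on that set. Its subsets $E^+=\{t\ge t_0\}$ and $E^-=\{t\le t_0\}$ each have probability greater than $8e^{-q}$.

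By a Schur complement,

$$\Theta=\{\theta:\ B(\theta)\succeq0,\ \Omega(\theta)\le t_0,\ Q(\mathbf f_\theta)\le Q_0+1\}$$

is a spectrahedron of size at most $e^q$. It contains the solutions chosen for $E^-$.

For a pair in $E^+$, every $\theta\in\Theta$ is feasible in (1). Put $\mathbf r=\Pi_V(\hat{\mathbf f}-\mathbf f_u)$. First-order optimality in (8) and convexity of $Q$ give

$$\langle z-\mathbf r,\Pi_V(\mathbf f_\theta-\hat{\mathbf f})\rangle\le\tfrac12\big(Q(\mathbf f_\theta)-Q(\hat{\mathbf f})\big)\le\tfrac12\qquad(\theta\in\Theta).\tag{9}$$

*Step 2: a point of $\Theta$ that follows the noise.* Let $U$ be the set of $u$ occurring in $E^-$. Its density exceeds $e^{-q}$. For each $u\in U$, pick a corresponding solution $\theta_u$, and put $b_u=\Pi_V\mathbf f_{\theta_u}$. Then $\|b_u-\Pi_V\mathbf f_u\|\le\Delta$ and $\|b_u\|\le2\sqrt D$. A bar will denote the average over $U$. Define

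$$v(\zeta)=\mathrm E_U[w_\zeta(u)(b_u-\bar b)].$$

We claim that there is $b^0\in\operatorname{conv}\{b_u\}$ such that, outside a set of $\zeta$ of probability at most $6e^{-q}$:

1. $b^0+v(\zeta)/3=\Pi_V\mathbf f_\theta$ for some $\theta\in\Theta$;
2. $\|v(\zeta)\|\le\sqrt D$;
3. $\|\Pi_{V_1}v(\zeta)-\rho\gamma\zeta\|\le61\rho\gamma\sqrt D/q$;
4. $|\langle z,\mathbf f_{u'}\rangle|\le\Delta\sqrt D$ for all $u'\in\{\pm1\}^N$.

Item 1 is Proposition 2. Item 2 follows from Lemma 2(b), because $v$ has no constant term and $\|b_u-\bar b\|\le4\sqrt D$. By Hoeffding's inequality and (7), item 4 fails with probability at most $2^{N+1}e^{-\Delta^2/(4\gamma^2)}\le e^{-q}$.

For item 3, write $\Pi_{V_1}b_u=\gamma\chi(u)+r_u$ with $\|r_u\|\le\Delta$. Then $\|\Pi_{V_1}(b_u-\bar b)\|\le4\gamma\sqrt D$. By Lemma 2(b), the part of $\Pi_{V_1}v$ of degree at least two has norm at most $60\rho\gamma\sqrt D/q$, except with probability $e^{-q}$. The linear part is $\rho\,\Xi^\top\zeta$, where

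$$\Xi-\gamma I=\gamma(\mathrm E_U\chi\chi^\top-I)-\gamma\bar\chi\bar\chi^\top+\mathrm E_U[\chi(r_u-\bar r)^\top].$$

Lemma 2(a) bounds the three terms, giving

$$\|\Xi-\gamma I\|\le\sqrt2e\gamma q^p+e^2\gamma q^p+2eq^{p/2}\Delta\le17q^p\Delta.$$

By (5) and Markov's inequality, except with probability $e^{-q}$,

$$\|(\Xi-\gamma I)^\top\zeta\|\le17e\,q^{p+1/2}\Delta\le\gamma\sqrt D/q.$$

This proves item 3 and the claim.

*Step 3: contradiction.* Since $\Pr(E^+)>8e^{-q}$, some pair in $E^+$ satisfies items 1–4. By item 3 and $\mathcal E$,

$$\langle z,v\rangle\ge\rho\gamma D\Big(\frac12-\frac{61\sqrt2}q\Big)\ge\frac{\rho\gamma D}3=\frac q3\Delta\sqrt D.$$

Put $a=\Pi_V\hat{\mathbf f}$. Both $a$ and $b^0$ lie within distance $\Delta$ of $\operatorname{conv}\{\Pi_V\mathbf f_{u'}\}$. So (9) and items 1, 2 and 4 give

$$\tfrac13\langle z,v\rangle\le\tfrac12+|\langle z,b^0-a\rangle|+\Delta\|b^0+v/3-a\|\le\tfrac12+\Big(2+2\sqrt2+\tfrac{13}3\Big)\Delta\sqrt D\le10\Delta\sqrt D.$$

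These two bounds force $q\le90$, a contradiction. ∎

### A.4 A large family of independent parities

For the rest of Appendix A, $M$ denotes a grid size unrelated to the student network. Call a nonempty set $S\subset\{1,\dots,M\}^d$ *even* if, for every $m\le p$, the map $c\mapsto\langle a_m,c\rangle$ takes each value an even number of times on $S$.

Two distinct grid points agree in at most $d-1$ directions. This is the polynomial design of Nisan & Wigderson (1994), taken over the integers.

**Lemma 3.** *For every $k\ge1$, there is a set $\mathcal C\subset\{1,\dots,M\}^d$ with no even subset of size at most $k$ and*

$$|\mathcal C|\ge\tfrac14(pk)^{-d}M^{d-d^3/p}-1.$$

*Proof.* Let $S$ be even, with $|S|=t\le k$. In each of the $p$ directions, every $c\in S$ has a partner in $S\setminus\{c\}$ with the same projection. We can therefore choose at least $p/d$ distinct partners of $c$, associated with distinct directions.

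Order $S$ at random. Call $c$ free if fewer than $d$ of its chosen partners precede it. This has probability at most $d^2/p$, so some ordering has at most $td^2/p$ free points.

A point that is not free is determined by $d$ directions and the positions of $d$ earlier points. Counting the free positions, the free points and the other points shows that there are at most

$$2^tM^{td^3/p}(pk)^{dt}$$

even sets of size $t$.

Keep each grid point independently with probability $\frac14(pk)^{-d}M^{-d^3/p}$. The expected number of surviving even sets of size at most $k$ is at most $\sum_{t\ge1}2^{-t}=1$. Deleting one point from each leaves a set whose expected size is at least the stated bound. ∎

### A.5 Proof of Theorem 1

*Parameters.* Fix a sufficiently small $\vartheta>0$, depending on $s,d,\kappa$, with $(2s+4)\vartheta<\kappa$. Let $p\ge2d^3/\vartheta$ be a multiple of $4$. Let $M$ be the power of two with

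$$n\le M^{2s+d}<2^{2s+d}n.$$

Put $q=\lceil2n^{c_0}\rceil$, where $c_0$ will be the exponent $c$ in the theorem. Take $\mathcal C$ from Lemma 3 with $k=2\ell$, and let $D=|\mathcal C|$. If $c_0>0$ is small enough, then for large $n$,

$$q^{2p+6}\le n^\vartheta,\qquad D\ge M^dn^{-\vartheta}.$$

For uniform $P_X$, let $I=(0,1)$. For $P^\star$, let $I=I_j$ with $2^j=M$. In both cases $|I|\gtrsim\log^{-2}n$. Let $t_I$ be the left endpoint of $I$.

*The teachers.* Fix a smooth odd function $\phi$, supported in $(-\frac12,\frac12)$, with $|\phi|\le1$ and $\phi=1$ on $[\frac18,\frac38]$. Put

$$A_0=M^{-s}n^{-\vartheta},\qquad\delta=\tfrac12(2A_0/\pi)^s,\qquad G(t)=t+\delta\cos\frac{\pi t}{2A_0}.$$

For signs $u=(u_{m,j})$, set $h_m=0$ for $m>p$, and

$$h_m(t)=2^mA_0\sum_{j=1}^{M\|a_m\|_1}u_{m,j}\,\phi\Big(\frac{2M\|a_m\|_1(t-t_I)}{|I|}-j\Big)\qquad(m\le p).$$

There are $N=O(M)$ signs. The derivatives of $h_m$ up to order $s$ are $O(A_0M^s|I|^{-s})=o(1)$. Those of $G(t)-t$ are at most $1/2$ in absolute value. The resulting teacher $f_u$ therefore belongs to $\mathcal F_s$ for large $n$. Moreover,

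$$\|\mathbf f_u\|^2\le n(p+1)^2A_0^2\le(p+1)^2M^dn^{-2\vartheta}\le D.$$

For $c\in\mathcal C$, define

$$\chi_c(u)=\prod_{m=1}^pu_{m,\langle a_m,c\rangle}.$$

If $\chi_S=\chi_{S'}$ and $S\ne S'$, then the symmetric difference of $S$ and $S'$ is even. So Assumption 1 holds.

Let $c^\pm=c\pm(\frac14,0,\dots,0)$, and consider the disjoint cubes

$$\mathcal Q_c^\pm=\Big\{t_I\mathbf 1+\frac{|I|}{2M}y:\ \|y-c^\pm\|_\infty\le\frac1{8\|a_p\|_1}\Big\}\subset I^d.$$

In these coordinates the argument of $\phi$ in $h_m(\pi_m(x))$ is $\langle a_m,y\rangle-j$. On $\mathcal Q_c^\pm$ we have $\langle a_m,y\rangle\in\langle a_m,c\rangle\pm[\frac18,\frac38]$. Since $4$ divides $p$, the cosine of $\pi/2$ times a sum of $p$ signs equals their product. Hence

$$f_u(x)=\pm A_0\sum_{m=1}^pu_{m,\langle a_m,c\rangle}+\delta\chi_c(u)\qquad(x\in\mathcal Q_c^\pm).\tag{10}$$

*Parts (a) and (b).* Under either distribution, all the cubes have the same mass $\mu\gtrsim|I|M^{-d}$. Under $P^\star$, each contains exactly one atom. By Chernoff's bound, the following holds with probability tending to one:

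- every cube contains at least $\nu=\lceil M^{2s}n^{-\vartheta}\rceil$ inputs;
- under $P^\star$, every atom in $I^d$ is sampled at most twice its expected number of times.

Fix such inputs. Choose $\nu$ sample indices from each of $\mathcal Q_c^+$ and $\mathcal Q_c^-$, and let $e_c$ be the normalized indicator of these $2\nu$ indices. By (10),

$$\langle\mathbf f_u,e_c\rangle=\gamma\chi_c(u),\qquad\gamma=\sqrt{2\nu}\,\delta.$$

For uniform inputs take $V=\mathbb R^n$. For $P^\star$, let $V$ consist of the vectors supported on $\{i:x_i\in I^d\}$. Any other input lies in $I_{j'}^d$ for some $j'\ne j$, so all its projections $\pi_m$ lie outside $I$. There $f_u=\delta$ for every $u$.

Since $d\ge2$ and $r^*<1$, condition (7) holds for small $\vartheta$ and large $n$, with

$$\Delta^2=2\nu\delta^2Dq^{-2p-6}\gtrsim n^{1-r^*-(2s+3)\vartheta}\to\infty.$$

The law of large numbers gives $\Pr(\mathcal E\cap\{\|Y\|\le n\})\to1$. Apply Proposition 3 to each model in the estimator's list. The union bound is at most $400n^4e^{n^{c_0}-q}=o(1)$. Thus, uniformly over the estimators,

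$$\Pr\big(\|\Pi_V(\hat{\mathbf f}-\mathbf f_u)\|\ge\Delta-1\big)\to1.\tag{11}$$

The supremum over $\mathcal F_s$ is at least the average over $u$, which proves (a). Under $P^\star$, the bound on the atom counts gives

$$\|\Pi_V(\hat{\mathbf f}-\mathbf f_u)\|^2\le2n\|\hat f-f_u\|_{L_2(P^\star)}^2,$$

which proves (b).

*Part (c).* Divide $[0,1]^d$ into $\lceil n^{1/d}\rceil^d$ equal cubes. With probability tending to one, each contains $O(\log n)$ inputs. Comparing $g(x_i)^2$ with the average of $g^2$ over its cube gives, for every Lipschitz $g$,

$$\|g\|_n^2\lesssim(\log n)\|g\|_{L_2(P_X)}^2+\operatorname{Lip}(g)^2n^{-2/d}.$$

For $g=\hat f-f_u$, the last term is $O(n^{-r^*-2/(d(d+2))})$. This is $o(\Delta^2/n)$ for small $\vartheta$, so (11) proves (c).

*Linear estimators.* Condition on the inputs. Let $\psi_c$ be the indicator of $\mathcal Q_c^+\cup\mathcal Q_c^-$, normalized in $L_2(P_X)$. By (10), $\langle f_u,\psi_c\rangle=\sqrt{2\mu}\,\delta\chi_c(u)$. By linearity, $\langle\hat f,\psi_c\rangle=\langle\omega_c,Y\rangle$ for some $\omega_c\in\mathbb R^n$.

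Put $m_c=\mathrm E_u[\chi_c(u)\mathbf f_u]$. Keeping the variance and the $\chi_c$-component of the bias gives

$$\mathrm E\langle\hat f-f_u,\psi_c\rangle^2\ge\|\omega_c\|^2+\big(\langle\omega_c,m_c\rangle-\sqrt{2\mu}\,\delta\big)^2\ge\frac{2\mu\delta^2}{1+\|m_c\|^2}.$$

Each $f_u(x_i)$ depends on at most one sign per direction, and it differs from a linear function of $u$ by at most $\delta$. It therefore has a nonzero coefficient on at most one $\chi_c$, of magnitude at most $\delta$. Thus $\sum_c\|m_c\|^2\le n\delta^2\le D$. By Bessel's and Jensen's inequalities, the average excess risk is at least

$$D\mu\delta^2\gtrsim n^{-r^*-(2s+2)\vartheta}.$$

This completes the proof. ∎

## Appendix B. Proof of Theorem 2

In this appendix, constants depend only on $s$, and $n$ is large enough that $K\ge4(s+1)$ and $M\le\sqrt n$. For $|t|\le24$, the derivative $\varphi_v'(t)=\sum_jv_j\sigma'(Kt-j)$ is a convex combination of the $v_j$.

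### B.1 Auxiliary lemmas

Let $H^\circ=G^{-1}$ and $H_W=\bar v+\varphi_v$.

**Lemma 4.** *There is $W^*\in\mathcal W$ such that $|h_{W^*}-H^\circ\circ f^\circ|\le C/M$ on $[0,1]^d$ and $|H_{W^*}-H^\circ|\le C/M$ on $[-24,24]$.*

*Proof.* We use spline quasi-interpolation (de Boor, 2001, Chapter XII) for the cardinal B-spline $\sigma(t)-\sigma(t-1)$. There are numbers $\gamma_0,\dots,\gamma_{s-1}$, depending only on $s$ and summing to one, such that

$$\mathcal Sg(t)=\sum_{j\in\mathbb Z}c_j[\sigma(Kt-j)-\sigma(Kt-j-1)],\qquad c_j=\sum_i\gamma_i\,g\Big(\frac{j+i}K\Big),$$

reproduces polynomials of degree less than $s$. If the derivatives of $g$ of orders $1,\dots,s$ are bounded, Taylor's formula gives $|\mathcal Sg-g|\le CK^{-s}$.

On $[-24,24]$ we have $\mathcal Sg-\mathcal Sg(0)=\varphi_v$, where $v_j=K(c_j-c_{j-1})$. For $s=1$, the coefficient $v_j$ is an average of $g'$. For $s\ge2$, it equals $g'(j/K)+O(1/K)$.

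Apply this to each $h_m$ and to $H^\circ$. The latter has slope in $[\frac12,2]$, bounded derivatives up to order $s$, and $|H^\circ(0)|\le2$. Take $w_0^*=\sum_m2^{-m}h_m(0)$ and $\bar v^*=H^\circ(0)$. The coefficients lie in $\mathcal W$ for large $K$. The omitted directions contribute at most $2/n$. ∎

**Lemma 5.** *Let $g_W(x)=\langle\nabla_Wf_W(x),W-W^*\rangle$. For all $W\in\mathcal W$ and all $x$, there is a number $\chi\in[c,C]$, with $c>0$, such that*

$$\big|g_W(x)-\chi\,(f_W(x)-f^\circ(x))\big|\le C/M.$$

*Proof.* We have $|h_W(x)|\le3$ and $|H_W(0)|\le2$, and $H_W$ has slope in $[\frac14,4]$ on $[-24,24]$. Hence $H_W(\tau)=h_W(x)$ for some $\tau\in[-20,20]$.

The pre-activations

$$z_j=\tfrac M4\big(H_W(\tau)-H_W(j/M)\big)$$

decrease in $j$, with gaps in $[\frac1{16},1]$. They are nonpositive for $j/M\ge\tau$, and at least $s+1$ for $j/M\le\tau-16(s+1)/M$. Counting the saturated units in (2) gives $|f_W(x)-\tau|\le C/M$.

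Call $j$ active if $\sigma'(z_j)>0$. There are at most $C$ active indices, and one of them has $|z_j-(s+1)/2|\le1/2$. Therefore

$$\omega:=\tfrac14\sum_j\sigma'(z_j)\in[c,C].$$

Both $h_W$ and $b_{W,j}$ are linear in $W$, so

$$g_W(x)=\tfrac14\sum_j\sigma'(z_j)\big[(h_W(x)-b_{W,j})+(b_{W^*,j}-h_{W^*}(x))\big].$$

For active $j$, the first difference is $O(1/M)$, and $j/M=f_W(x)+O(1/M)$. By Lemma 4, the second difference is then $H^\circ(f_W(x))-H^\circ(f^\circ(x))+O(1/M)$. Thus

$$g_W(x)=\omega\big[H^\circ(f_W(x))-H^\circ(f^\circ(x))\big]+O(1/M).$$

The claim follows because $H^\circ$ has slope in $[\frac12,2]$. ∎

### B.2 Proof of the theorem

Write $e_W=f_W-f^\circ$. Lemma 5 gives the pointwise bounds

$$e_Wg_W\ge ce_W^2-CM^{-2},\qquad g_W^2\le Ce_W^2+CM^{-2}.\tag{12}$$

We also have

$$\langle\nabla\widehat{\mathcal L}(f_W),W-W^*\rangle=\frac2n\sum_i(e_W(x_i)-\epsilon_i)g_W(x_i).\tag{13}$$

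Let $N_0=O(K\log n)$ be the number of parameters. The functions $e_W$ and $g_W$ are bounded by $C$ and are $CM^2$-Lipschitz in $W$ for the maximum norm. Take an $n^{-2}$-net of $\mathcal W$ with log-cardinality at most $CN_0\log n$. Passing to the net changes both functions by $O(1/n)$.

For fixed $W$ and $a>0$,

$$\mathrm E\exp\Big(a\sum_i\epsilon_ig_W(x_i)-\frac{a^2n}2\|g_W\|_n^2\Big)\le1,\qquad\mathrm E\exp\Big(\frac nC\Big[\tfrac12\|e_W\|_{L_2(P_X)}^2-\|e_W\|_n^2\Big]\Big)\le1.$$

The second inequality uses $e^{-t}\le1-t/2$ on $[0,1]$. Summing over the net and applying Jensen's inequality gives, for each constant $a>0$,

$$\mathrm E\sup_W\Big[\frac1n\sum_i\epsilon_ig_W(x_i)-\frac a2\|g_W\|_n^2\Big]\le\frac{C_aN_0\log n}n,$$

$$\mathrm E\sup_W\Big[\tfrac12\|e_W\|_{L_2(P_X)}^2-\|e_W\|_n^2\Big]\le\frac{CN_0\log n}n.$$

Choose $a$ small, and combine these bounds with (12) and (13). We obtain a random variable $\Upsilon$ with $\mathrm E\Upsilon\le C(M^{-2}+N_0\log n/n)$ such that, for all $W\in\mathcal W$,

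$$\|e_W\|_n^2+\|e_W\|_{L_2(P_X)}^2\le C\langle\nabla\widehat{\mathcal L}(f_W),W-W^*\rangle+\Upsilon.\tag{14}$$

It remains to average the inner product along the iterates. Every partial derivative of $f_W$ is bounded by $C$, so

$$\mathrm E\|\nabla\widehat{\mathcal L}(f_{W_k})+\lambda W_k\|^2\le CN_0.$$

Also $\|W\|^2\le CN_0$ on $\mathcal W$. Clipping does not increase the distance to $W^*$, so (3) gives

$$\mathrm E\|W_{k+1}-W^*\|^2\le\mathrm E\|W_k-W^*\|^2-2\eta\,\mathrm E\langle\nabla\widehat{\mathcal L}(f_{W_k}),W_k-W^*\rangle+C\eta N_0(\lambda+\eta+\beta^{-1}).$$

Summing over $k<n^2$ yields

$$\frac1{n^2}\sum_{k<n^2}\mathrm E\langle\nabla\widehat{\mathcal L}(f_{W_k}),W_k-W^*\rangle\le\frac{CN_0}n.$$

By (14), the sum of the two risks is at most $C(K^{-2s}+K\log^2n/n)$. The choice of $K$ gives the assertion. ∎

## Appendix C. Proof of Proposition 1

Assume $\|Y\|\le n$. Let $\hat\mu$ minimize

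$$\Phi(\mu)=\|Y-\mathbf f_\mu\|^2+n\lambda\Omega(\mu).$$

Comparison with a measure of zero penalty gives $\Omega(\hat\mu)\le4n/\lambda$ and $\|\mathbf f_{\hat\mu}\|\le2n$. First-order optimality gives

$$\|\mathbf f_\mu-\mathbf f_{\hat\mu}\|^2\le\Phi(\mu)-\Phi(\hat\mu).$$

It therefore suffices to construct a model of size $n^{O(k)}$, independent of $Y$ and $\lambda$, whose penalized solution has $\Phi$-value at most $\Phi(\hat\mu)+1$. Below, $C'$ is a sufficiently large constant.

In case 1, restrict $\mu$ to an $n^{-C'}$-net of the parameter set. Moving the mass of $\hat\mu$ to the nearest net points does not increase its total variation, and it changes the squared loss by at most $1$. The restricted problem is a Lasso with $n^{O(k)}$ features.

In case 2, let $\nu$ be the standard Gaussian. Partition $[-n^{C'},n^{C'}]^k$ into $n^{O(k)}$ cubes $\mathcal Q_j$ of diameter at most $n^{-C'}$, and let $\mathcal Q_0$ be the complement. Restrict to the measures

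$$\mu=\sum_jp_j\,\nu(\cdot\mid\mathcal Q_j),\qquad\Omega(\mu)=\sum_jp_j\log\frac{p_j}{\nu(\mathcal Q_j)},$$

where $(p_j)$ is a probability vector. By the data processing inequality, the choice $p_j=\hat\mu(\mathcal Q_j)$ does not increase the penalty, and

$$\hat\mu(\mathcal Q_0)\le\frac{\Omega(\hat\mu)+\log2}{\log(1/\nu(\mathcal Q_0))}.$$

This choice changes the function by at most $n^{C-C'}+2\hat\mu(\mathcal Q_0)$ in supremum norm. Hence it increases $\Phi$ by at most $1/2$.

Finally, replace each $p_j\log p_j$ by its piecewise linear interpolant on $n^{O(k)}$ knots, fine enough to change $\Phi$ uniformly by at most $1/4$. The resulting penalty has a linear programming description of size $n^{O(k)}$. Its penalized solution is within $1$ of the minimum of $\Phi$. ∎
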